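\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\mP}{\mathcal{P}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rk}{rk}

\title{Output matching of linear time-varying systems with invertible feedthrough takes\\ $\Theta(n^2)$ input-output experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an unknown continuous-time linear time-varying system with $n$ states, $m$ inputs and $m$ outputs, which can be run repeatedly on a finite interval from the same initial state. Its coefficients are measurable and its feedthrough is invertible. Only the dimensions and a bound on the coefficients and on the inverse feedthrough are known. The task is to find, from noise-free input-output records, an input that produces a given output. We show that $m+4(n+2)^2$ adaptive randomized experiments suffice for every prescribed accuracy and confidence. No controllability, observability or signal derivatives are needed. We also show that $n(n-1)/2$ experiments are necessary at high accuracy, whereas $n+m+1$ suffice if the state is recorded. As an application, nonlinear systems with bounded Lipschitz Jacobians and boundedly invertible feedthrough are matched to accuracy $\varepsilon$ with $O((m+n^2)\log\log(1/\varepsilon))$ input-output experiments as $\varepsilon\to0$.
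\end{abstract}

\section{Introduction}
Data-driven control replaces a model of the plant by measured trajectories, so it is important to know how many of them a given task requires. For discrete-time linear time-invariant systems, the fundamental lemma \cite{WRM} describes all trajectories through one experiment. It was used in \cite{MR} for \emph{simulation}, where the input is given and the output is sought, and for \emph{output matching}, where these roles are reversed.

In continuous time, Lopez and M\"uller \cite{LM} generate trajectories by combining finitely many records with time-varying weights, which they compute from the state. Lopez, M\"uller and Rapisarda \cite{LMR} replace the state by derivatives of the input and output. Further input-output versions appear in \cite{SFRW} and, without derivatives, in \cite{XNYX,EZW}. For controllable time-invariant systems, one experiment thus suffices whether or not the state is measured.

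Time-varying weights suggest a wider question. The recombination rule of \cite{LMR} needs time invariance only to turn shifts of one record into trajectories. With repeated experiments it also applies to time-varying input-output differential equations. A general time-varying system, however, satisfies no such equation, because a state may accumulate the input for a long time before it affects the output. Do finitely many experiments still suffice, and what does it cost not to measure the state?

We answer this question for repeatable, noise-free experiments on square systems with invertible feedthrough, given bounds on the order and the coefficients. Our contributions are the following.
\begin{itemize}
\item Finitely many input-output records need not determine the behavior, even approximately. Nevertheless, $m+4(n+2)^2$ adaptive randomized experiments solve the output matching problem to any prescribed accuracy and confidence (Theorem~\ref{th:upper}).
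\item At high accuracy, every procedure needs $n(n-1)/2$ experiments (Theorem~\ref{th:lower}). With state records $n+m+1$ suffice, so the quadratic growth is caused by the hidden state.
\item For nonlinear systems with bounded Lipschitz Jacobians, the output error can be made doubly exponentially small in the number of experiments, without a model or basis functions (Theorem~\ref{th:nl}).
\end{itemize}
These results count experiments. They do not limit the computation or the dynamic range of the test inputs.

Section~\ref{sec:prob} defines the problem. Section~\ref{sec:main} introduces a notion of informativity, proves both bounds and compares them with earlier work. Section~\ref{sec:nl} treats nonlinear systems, and Section~\ref{sec:concl} lists open questions.

\subsection*{Notation}
The Euclidean norm and the induced matrix norm are written $|\cdot|$. The $k$-th unit vector is $e_k$, and $\col(a,b)$ stacks $a$ on $b$. Signals are defined on $(0,1]$, and signals on a subinterval are extended by zero. We write $\|f\|$ for the $L^2$ norm, $\|f\|_J$ for the $L^2$ norm on $J$, and $\|f\|_\infty$ for the essential supremum. For $J=(s,s']$ we put $J^>:=(s',1]$. If $\mF$ is a space of signals, $\mF|_J$ is the space of their restrictions to $J$. A \emph{standard Gaussian element} of a finite-dimensional subspace of $L^2$ has independent standard normal coordinates in an orthonormal basis.

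\section{Problem statement}\label{sec:prob}
For $\Lambda\geq1$, let $\Sigma(n,m,\Lambda)$ be the class of systems
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x&=A(t)x+B(t)u+w_1(t),\qquad x(0)=x_0,\\
y&=C(t)x+D(t)u+w_2(t),\qquad t\in(0,1],
\end{aligned}
\end{equation}
with $x\in\R^n$ and $u,y\in\R^m$. All coefficients are measurable, the disturbances $w_1,w_2$ are bounded, and
\[
|A(t)|,\ |B(t)|,\ |C(t)|,\ |D(t)|,\ |D(t)^{-1}|\leq\Lambda .
\]
Minimality is not required, so $n$ is only an upper bound on the order.

Suppose that the columns of $\mH(u)$ and $\mH(y)$ are trajectories of a linear differential system. By the argument of \cite[Proposition~2]{LMR}, $\col(\mH(u)\alpha,\mH(y)\alpha)$ is again a trajectory if the weights $\alpha(t)$ satisfy
\begin{equation}\label{eq:jets}
\mH(u^{(i)})\alpha^{(1)}=0,\qquad \mH(y^{(i)})\alpha^{(1)}=0
\end{equation}
for all $i$ smaller than the lag. For \eqref{eq:sys} there may be no lag, and the derivatives may not exist. The weights must then be found in another way.

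An \emph{experiment} applies a bounded measurable input to \eqref{eq:sys} and records $y$. The unknown $x_0,w_1,w_2$ are the same in all experiments. A \emph{procedure} chooses each input as a measurable function of the earlier records and a random seed, and finally returns an input $\bar u$. It knows $n,m,\Lambda$, a bounded target output $\bar y$, an accuracy $\varepsilon>0$ and a failure probability $\beta\in(0,1)$. It \emph{succeeds} if the response $y$ to $\bar u$ satisfies $\|y-\bar y\|_\infty\leq\varepsilon$.

\begin{problem}
Determine how many experiments a procedure needs in order to succeed with probability at least $1-\beta$ on every system in $\Sigma(n,m,\Lambda)$.
\end{problem}

If known derivatives of the outputs of a plant have the form \eqref{eq:sys}, as happens under a uniform vector relative degree, our results apply with these derivatives in the role of $y$.

\section{Main results}\label{sec:main}

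\subsection{State records and input-output records}
We first explain why the problem cannot be solved by identification. Part 1) below is a continuous-time form of the ensemble rank conditions used in \cite{VY,NM}.

\begin{proposition}\label{prop:state}
The following statements hold.
\begin{enumerate}
\item If $x$ is also recorded, then $n+m+1$ non-adaptive experiments almost surely determine the response of \eqref{eq:sys} to every input.
\item There is a system in $\Sigma(1,1,1)$ with the following property. Any finite set of its input-output records is also produced by a second system in $\Sigma(1,1,1)$, whose response to some input with $\|u\|_\infty=1$ differs from that of the first by $1/2$ in the norm $\|\cdot\|_\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
1) Subtract the response to $u=0$ from the responses to $n+m$ independent Brownian inputs. Let $\mathcal R(t)$ be the subspace reachable from zero at time $t$. For fixed $t>0$, the resulting vectors $\col(x(t),u(t))$ are independent Gaussians with support $\mathcal R(t)\times\R^m$, so they span this space almost surely. By Fubini's theorem, almost surely they do so for almost every $t$. The records of $\dot x$ and $y$ then fix both $[A\ B](t)$ and $[C\ D](t)$ on a space that contains the value of every zero-state trajectory.

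2) Consider $\dot x=b(t)u$, $x(0)=0$, $y=u+1_{(1/2,1]}(t)x$, and take $b=0$ as the first system. By the Hobby--Rice theorem \cite{HR}, for finitely many integrable functions on an interval there is a step function with values $\pm1$ orthogonal to all of them. Apply this to the recorded inputs on $(0,1/2]$, and let the result, extended by zero, be the second $b$. The records are unchanged, but the responses to $u=b$ differ by $1/2$.
\end{proof}

\subsection{Reduction to queries}\label{sec:queries}
The first experiment records the response $y_0$ to $u=0$. Put $r:=\bar y-y_0$. The response to $u$ is $y_0+G_0u$ with $G_0$ linear, and we must solve $G_0u=r$. Of the remaining experiments we use only the following property, which will also hold in Section~\ref{sec:nl}.
\begin{itemize}
\item[(A)] For any bounded $u$ and any positive tolerance, one experiment yields $G_0u$ within that tolerance in $\|\cdot\|_\infty$.
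\end{itemize}

By variation of constants and a scaling of the state, $G:=G_0D^{-1}$ has the form
\begin{equation}\label{eq:G}
G=I+\mK,\qquad (\mK v)(t)=\tilde C(t)\int_0^t\tilde B(s)v(s)\,ds,
\end{equation}
where $\tilde B$ has $n$ rows, $|\tilde B|\leq1$ and $|\tilde C|\leq\kappa:=\Lambda^3e^{2\Lambda}$. On both $L^2$ and $L^\infty$, the operator $\mK^k$ has norm at most $\kappa^k/k!$. Hence $G^{-1}$ has norm at most $e^\kappa$.

For $u(t)=e^{\lambda t}e_i$ we have $|e^{-\lambda t}(G_0u)(t)-D(t)e_i|\leq\kappa\Lambda/\lambda$. Thus $m$ experiments give an estimate $\hat D$ that is uniformly as close to $D$ as we wish. Given $\delta>0$, we make it so close that $G_0\hat D^{-1}-G$ has norm at most $\delta/2$ on $L^2$ and $L^\infty$. By (A), one experiment then yields $Gv$, for any bounded $v$, with an error of at most $\delta\|v\|$ in $L^2$ and $\delta\|v\|_\infty$ in $L^\infty$. We call this a \emph{query}. Every smallness condition on $\delta$ below involves only quantities that are known before $\hat D$ is measured.

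Divide $(0,1]$ into $L$ \emph{cells} $I_j=((j-1)h,jh]$ of length $h=1/L$. Until Theorem~\ref{th:upper}, an \emph{interval} is a union of consecutive cells. The next lemma lets one query run many local experiments.

\begin{lemma}\label{lem:local}
Let $J_1,\dots,J_p$ be disjoint intervals, ordered from left to right. Let $v_i$ be bounded and supported in $J_i$, with $\|v_i\|\leq1$. If $\delta$ is small enough in terms of $\kappa$, $L$ and $\gamma>0$, one query yields every $(Gv_i)|_{J_i}$ within $\gamma$ in $L^2$.
\end{lemma}
\begin{proof}
Query $v=\sum_i\lambda^iv_i$ with $\lambda=1+2\kappa/\gamma$. By causality, on $J_i$ we have $\lambda^{-i}Gv=Gv_i+\sum_{l<i}\lambda^{l-i}\mK v_l$. The error is therefore at most $\kappa/(\lambda-1)+\delta L\lambda^L\leq\gamma$.
\end{proof}

\subsection{Sufficiently informative data matrices}
By Proposition~\ref{prop:state}, we cannot ask the data to determine the system. We ask instead that inputs built from the data leave behind free responses that are again spanned by the data.

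Put $d:=n+1$. A \emph{data family} consists of a partition of $(0,1]$ into at most $d$ consecutive intervals $J^i=(a_i,a_{i+1}]$, called \emph{segments}, and of matrix functions $\mH^i$ on $(a_i,1]$. Each $\mH^i$ has $d$ bounded columns, the first of which is the restriction of $r$. Let $\mF^i$ be the span of these columns.

For a cell $I\subset J^i$ put $\mV(I):=\mF^i|_I$. For an interval $J$, let $\mV(J)$ be the sum of the spaces $\mV(I)$ over its cells. On each segment, the elements of $\mV(J)$ have the form $\mH^i\alpha$ with piecewise constant weights $\alpha$.

\begin{definition}\label{def:inf}
A data family is \emph{$\gamma$-informative} if the following conditions hold for every $i$, with distances taken in $L^2$.
\begin{enumerate}
\item For $v\in\mV((0,a_i])$, the signal $(\mK v)|_{(a_i,1]}$ is within $\gamma\|v\|$ of $\mF^i$.
\item For each cell $I\subset J^i$ except the last one, and $v\in\mV(I)$, the signal $(\mK v)|_{I^>}$ is within $\gamma\|v\|$ of $\mF^i|_{I^>}$.
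\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:data}
Let $\gamma,\beta\in(0,1)$. If $\delta$ is small enough in terms of $n,\kappa,L,\gamma,\beta$, then at most $d^2$ queries produce a $\gamma$-informative data family with probability at least $1-\beta$.
\end{proposition}
\begin{proof}
Let $M\geq1$ be a constant fixed below, and put
\[
\mu:=\frac{\gamma}{3M},\qquad \lambda:=1+\frac{2\kappa M}{\mu},\qquad \nu:=\frac{\mu}{LM\lambda^{L}} .
\]
Write $Xv:=\int_0^1\tilde Bv\in\R^n$. Then $|Xv|\leq\|v\|$, and $Gv=\mK v=\tilde CXv$ to the right of the support of $v$.

\emph{Construction.} Start from $a_0=0$ and run stages $i=0,\dots,n$, stopping when $a_{i+1}=1$. Stage $i$ has two steps.

First, query $n$ independent standard Gaussian elements $v_1,\dots,v_n$ of $\mV((0,a_i])$, which is the zero space if $i=0$. The columns of $\mH^i$ are $r$ and the $n$ answers, restricted to $(a_i,1]$.

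Second, for the cells $I_j\subset(a_i,1]$, draw independent standard Gaussian elements $z_j$ of $\mF^i|_{I_j}$. Query $z=\sum_j\lambda^{-j}z_j$, subtract $z$ from the answer, and call the result $f$. Let $\pi_j(\cdot)$ denote the distance on $I_j^>$ from $\mF^i|_{I_j^>}$, and put $\tau_j:=\lambda^j\pi_j(f)$. If some $\tau_j$ exceeds $2\mu$, we say that the stage is \emph{interrupted}, and $J^i$ ends with the first such cell. Otherwise $a_{i+1}=1$.

Each stage uses $d$ queries.

\emph{A likely event.} Define
\begin{align*}
\sigma_j&:=\pi_j\Big(\sum_{l\leq j}\lambda^{j-l}\mK z_l\Big),\\
\rho_j&:=\max\{\pi_j(\mK v): v\in\mF^i|_{I_j},\ \|v\|\leq1\},
\end{align*}
and consider the following events.
\begin{enumerate}
\item[(a)] All $v_l$ and $z_j$ have norm at most $M$.
\item[(b)] Every $v\in\mV((0,a_i])$ satisfies $Xv=\sum_lc_lXv_l$ for some scalars with $\sum_l|c_l|\leq M\|v\|$.
\item[(c)] $\rho_j\leq M\sigma_j$ for all $j$.
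\end{enumerate}
Given the past, their probabilities tend to one as $M\to\infty$, at a rate that depends only on $n$ and $L$. For (a), all spaces involved have dimension at most $dL$. For (b), project the $v_l$ onto the orthogonal complement of $\ker X$ in $\mV((0,a_i])$. Their coordinates form a standard Gaussian matrix with $n$ columns and at most $n$ rows, which has a right inverse almost surely. For (c), suppose $\rho_j>0$ and condition on the $z_l$ with $l<j$. The seminorm $\pi_j$ is the norm of an orthogonal projection. Taking the component along the leading singular direction of the projected map $\mK$ bounds $\sigma_j$ below by the modulus of a normal variable of variance $\rho_j^2$. Hence $\sigma_j<\rho_j/M$ has probability at most $1/M$.

Fix $M=M(n,L,\beta)$ so that (a)--(c) hold at all stages with probability at least $1-\beta$, and assume that they do.

\emph{Informativity.} By (a) and (b), condition 1) holds with $M^2\delta$ in place of $\gamma$. For small $\delta$ we have $M^2\delta\leq\gamma$ and
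\[
|\tau_j-\sigma_j|\leq\frac{\kappa M}{\lambda-1}+\delta M\lambda^L\leq\mu .
\]
Every cell of $J^i$ except the last has $\tau_j\leq2\mu$, and so $\rho_j\leq3M\mu=\gamma$ by (c). This is condition 2).

\emph{Termination.} For $\xi\in\R^n$, let $p_i(\xi)$ be the distance on $(a_i,1]$ from $\tilde C\xi$ to $\mF^i$. This is a seminorm bounded by $\kappa|\xi|$. Suppose that stage $i$ is interrupted at $I_j$. Then $\sigma_j>\mu$, so some cell $I_l\subset J^i$ has $\pi_j(\mK z_l)>\mu/(L\lambda^L)$. The vector $\xi_i:=Xz_l/\|z_l\|$ satisfies
\[
|\xi_i|\leq1,\qquad p_i(\xi_i)>\nu,\qquad p_{i'}(\xi_i)\leq M^2\delta\quad(i'>i).
\]
If all $n+1$ stages were interrupted, there would be a nontrivial relation $\sum_{l=0}^nc_l\xi_l=0$. Put $\omega:=\nu/(4\kappa)$ and choose $i$ to maximize $|c_i|\omega^{-i}$. Then $|c_l|\leq|c_i|\omega^{l-i}$ for all $l$, and therefore
\[
\nu<p_i(\xi_i)\leq2\kappa\omega+n\omega^{-n}M^2\delta .
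\]
The right side is at most $\nu$ for small $\delta$, a contradiction. Hence the segments cover $(0,1]$.
\end{proof}

\subsection{From informative data to the matching input}
To compute the weights, we observe free responses on short windows and extrapolate them. The data themselves show how far this can be done.

Let $\mF$ be a finite-dimensional space of signals. For an interval $J$ and $\theta>0$, let $\rk_\theta(J)$ be the number of positive eigenvalues of the quadratic form
\[
f\mapsto\|f\|_J^2-\theta^2\|f\|_{J^>}^2\qquad(f\in\mF).
\]
Enlarging $J$ does not decrease this form, so $\rk_\theta$ is monotone under inclusion.

\begin{lemma}\label{lem:extra}
Let $Q\subset P$ be intervals with the same left endpoint $s$. Suppose that $0<4\theta'\leq\theta\leq1$ and $\rk_\theta(Q)\geq k\geq\rk_{\theta'}(P)$. Then every $f\in\mF$ satisfies
\[
\|f\|_P\leq\frac6\theta\big(\|f\|_Q+\theta'\|f\|_{(s,1]}\big).
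\]
\end{lemma}
\begin{proof}
Write $\|\cdot\|_*$ for $\|\cdot\|_{(s,1]}$. There is a subspace $\mF_1$ of dimension $k$ whose nonzero elements satisfy $\|f\|_Q>\theta\|f\|_{Q^>}$. There is also a subspace $\mF_2$ of codimension at most $k$ on which $\|f\|_P\leq\theta'\|f\|_{P^>}$. The two inequalities are incompatible, so $\mF=\mF_1\oplus\mF_2$. Decompose $f=f_1+f_2$ accordingly. Then
\begin{gather*}
\|f_2\|_P\leq\theta'(\|f\|_*+\|f_1\|_*),\\
\tfrac\theta2\|f_1\|_*\leq\|f_1\|_Q\leq\|f\|_Q+\|f_2\|_P .
\end{gather*}
These give $\|f_1\|_*\leq\frac4\theta(\|f\|_Q+\theta'\|f\|_*)$. Substitute this into $\|f\|_P\leq\frac54\|f_1\|_*+\theta'\|f\|_*$.
\end{proof}

From now on, let
\begin{equation}\label{eq:par}
\theta:=\tfrac1{39}(h/d)^{3/2},\qquad \gamma:=\theta^{d+1}/\sqrt L .
\end{equation}

\begin{proposition}\label{prop:inv}
Let a $\gamma$-informative data family be given, and let $\delta$ be as in Lemma~\ref{lem:local}. With $3d^2$ queries in total, one can compute for every segment $J=J^i$ a linear map $S_J:\mF^i|_J\to\mV(J)$ such that
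\[
\|GS_Jf-f\|_J\leq2\kappa h\|S_Jf\|\qquad(f\in\mF^i|_J).
\]
\end{proposition}
\begin{proof}
Fix a segment and write $\mF$ for its space $\mF^i$.

\emph{A hierarchy of blocks.} Call a subinterval $P$ a \emph{$k$-block} if it is a single cell or if $\rk_{\theta^{k+1}}(P)\leq k$. The segment is a $d$-block. For $k=d,\dots,1$, split each $k$-block $P$ obtained so far into $(k-1)$-blocks $J_1,\dots,J_p$, working from left to right and making each as long as possible. For $j<p$ put
\[
P_j:=J_{j+1}\cup\dots\cup J_p,\qquad Q_j:=J_{j+1}\cup J_{j+2},
\]
where $J_{p+1}:=\emptyset$. We claim that
\begin{equation}\label{eq:extra}
\|f\|_{P_j}\leq6\theta^{-k}\|f\|_{Q_j}+6\theta\|f\|_{J_j^>}\qquad(f\in\mF).
\end{equation}
This is trivial for $j=p-1$. For $j\leq p-2$, the window $Q_j$ contains $J_{j+1}$ and the next cell, so $\rk_{\theta^k}(Q_j)\geq k$ by maximality. Moreover $\rk_{\theta^{k+1}}(P_j)\leq k$, because $P_j\subset P$ and $P$ is not a single cell. Lemma~\ref{lem:extra} gives \eqref{eq:extra}.

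By induction on $k$, we construct for each $k$-block $P$ of the hierarchy a linear map $S_P:\mF|_P\to\mV(P)$ with
\begin{equation}\label{eq:ind}
\|GS_Pf-f\|_P\leq\eta_k\|S_Pf\|,
\end{equation}
where $\eta_k:=\kappa h+(2+37k\sqrt d\,)\kappa\theta\sqrt L$. By \eqref{eq:par}, $\eta_d\leq2\kappa h$.

\emph{Level zero.} Put $S_Pf:=f$, and let $f_I$ be the part of $f$ on a cell $I\subset P$. We have $\|\mK f_I\|_I\leq\kappa h\|f_I\|$. Suppose that $I$ is not the last cell of $P$. Then $\|\varphi\|_P\leq\theta\|\varphi\|_{P^>}$ for all $\varphi\in\mF$. Apply this to the orthogonal projection of $(\mK f_I)|_{I^>}$ onto $\mF|_{I^>}$. Together with Definition~\ref{def:inf}, this gives
\[
\|\mK f_I\|_{P\cap I^>}\leq(\gamma+\kappa\theta)\|f_I\|\leq2\kappa\theta\|f_I\| .
\]
Since $\sum_I\|f_I\|\leq\sqrt L\|f\|$, we obtain \eqref{eq:ind} for $k=0$.

\emph{Measurements at level $k$.} Let $P$ be a $k$-block with parts $J_1,\dots,J_p$. For each $j<p$, choose an orthonormal basis of the range of $S_{J_j}$. It has at most $d$ elements. For each basis element $v$, measure $(Gv)|_{Q_j}=(\mK v)|_{Q_j}$ within $\gamma$.

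For a fixed residue of $j$ modulo $3$, the intervals $J_j\cup Q_j$ are disjoint, also across all $k$-blocks and all segments. By Lemma~\ref{lem:local}, all measurements at level $k$ take $3d$ queries. The $d$ levels take $3d^2$.

\emph{Extrapolation.} For a basis element $v$, let $\varphi$ be the orthogonal projection of $(\mK v)|_{J_j^>}$ onto $\mF|_{J_j^>}$. Then $\|\varphi\|\leq\kappa$, and summing condition 2) over the cells of $J_j$ gives $\|\mK v-\varphi\|_{J_j^>}\leq\sqrt L\gamma$. Among the elements of $\mF|_{J_j^>}$ of norm at most $\kappa$, let $\hat\varphi$ be one that is closest on $Q_j$ to the measurement. Since $\varphi$ is a competitor, $\|\varphi-\hat\varphi\|_{Q_j}\leq4\sqrt L\gamma$. By \eqref{eq:par} and \eqref{eq:extra},
\[
\|\mK v-\hat\varphi\|_{P_j}\leq\theta+24\theta+12\kappa\theta\leq37\kappa\theta .
\]
Extending $v\mapsto\hat\varphi|_{P_j}$ linearly gives a known map $T_j$ from the range of $S_{J_j}$ to $\mF|_{P_j}$ with
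\begin{equation}\label{eq:T}
\|\mK v-T_jv\|_{P_j}\leq37\sqrt d\,\kappa\theta\|v\| .
\end{equation}

\emph{Recombination.} Given $f\in\mF|_P$, define successively
\[
f_j:=\Big(f-\sum_{l<j}T_lv_l\Big)\Big|_{J_j},\qquad v_j:=S_{J_j}f_j ,
\]
and put $S_Pf:=v:=\sum_jv_j$. On $J_j$ we have
\[
Gv-f=(Gv_j-f_j)+\sum_{l<j}(\mK v_l-T_lv_l).
\]
Over all of $P$, the first terms have norm at most $\eta_{k-1}\|v\|$. By \eqref{eq:T}, the second terms have norm at most $37\sqrt{dL}\,\kappa\theta\|v\|$. This proves \eqref{eq:ind}.
\end{proof}

The hierarchy has $d$ levels however fine the grid is. For this reason the accuracy does not enter the next bound.

\begin{theorem}\label{th:upper}
For every bounded $\bar y$, every $\varepsilon>0$ and every $\beta\in(0,1)$, there is a procedure that performs at most
\[
m+4(n+2)^2
\]
experiments and succeeds with probability at least $1-\beta$ on every system in $\Sigma(n,m,\Lambda)$. After the first experiment it needs only property {\rm(A)}.
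\end{theorem}
\begin{proof}
Take $h\leq1/(6\kappa e^\kappa)$, define $\gamma$ by \eqref{eq:par}, and take $\delta\leq\gamma$ small enough for Propositions~\ref{prop:data} and~\ref{prop:inv}. Run both constructions, and return zero if the segments do not cover $(0,1]$. With probability at least $1-\beta$ the data family is $\gamma$-informative, which we now assume.

We join the segments from left to right. Let $v^{<i}\in\mV((0,a_i])$ be the signal already chosen before $J^i$. Query it, and let $f^i$ be the orthogonal projection onto $\mF^i$ of $r$ minus the answer, restricted to $(a_i,1]$. Since $\mF^i$ contains the restriction of $r$, condition 1) gives
\[
\|r-Gv^{<i}-f^i\|_{(a_i,1]}\leq2\gamma\|v^{<i}\| .
\]
On $J^i$, choose the signal $S_{J^i}(f^i|_{J^i})$. The complete signal $v$ satisfies
\[
\|Gv-r\|\leq(2\kappa h+2\sqrt d\,\gamma)\|v\|\leq3\kappa h\|v\| .
\]
Moreover $\|v\|\leq e^\kappa(\|r\|+\|Gv-r\|)$, so $\|v\|\leq2e^\kappa\|r\|$. With $v^*:=G^{-1}r$ we conclude that
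\[
\|v-v^*\|\leq6\kappa e^{2\kappa}h\|r\|_\infty .
\]

It remains to pass to the uniform norm. Project each value $v(t)$ onto the ball of radius $e^\kappa\|r\|_\infty$. This ball contains $v^*(t)$, so $\|v-v^*\|$ does not increase. One more query gives an approximation $v_+$ of $r-\mK v$. Since $v^*=r-\mK v^*$,
\[
\|v_+-v^*\|_\infty\leq(6\kappa^2e^{2\kappa}h+e^\kappa\delta)\|r\|_\infty .
\]
Return $\bar u:=\hat D^{-1}v_+$. Then
\[
\|G_0\bar u-r\|_\infty\leq(1+\kappa)\|v_+-v^*\|_\infty+\delta\|v_+\|_\infty ,
\]
which is at most $\varepsilon$ if first $h$ and then $\delta$ are chosen small enough. The number of experiments is at most
\[
1+m+d^2+3d^2+d+1\leq m+4(n+2)^2 .\qedhere
\]
\end{proof}

\begin{remark}\rm
A smaller $\varepsilon$ or $\beta$ is paid for with computation and measurement precision. The amplitudes in Lemma~\ref{lem:local} and Proposition~\ref{prop:data} span a range exponential in $L$. Theorem~\ref{th:upper} describes the information contained in exact data, and we make no claim for bounded inputs under a fixed noise level.
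\end{remark}

\subsection{Necessity of quadratically many experiments}
Our procedure handles about $n$ time scales in succession and spends about $n$ experiments on each. The next result shows that this cost cannot be avoided.

\begin{theorem}\label{th:lower}
For every $n\geq2$ there is $\varepsilon_n>0$ with the following property. Suppose that a procedure performs at most $N$ experiments and, for $\bar y=0$ and $\varepsilon=\varepsilon_n$, succeeds with probability at least $1/2$ on every system in $\Sigma(n,m,\Lambda)$. Then
\[
N\geq n(n-1)/2 .
\]
\end{theorem}

It suffices to treat $m=\Lambda=1$, since we may add channels $y_j=u_j$. We construct a random system in which each state is displayed on its own time scale.

Let $R:=n^4$. Take an ordered tree whose root has level $n+1$ and in which every node of level $k\geq2$ has $R$ children of level $k-1$. Divide $(0,1]$ into slots of equal length $\ell$, one for each node except the root. Arrange them in post-order, so that each node comes directly after the consecutive slots of its descendants. On the slot of a node $J$ of level $k$, let
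\begin{equation}\label{eq:hard}
\dot x=\ell^{-1}b_Ju,\qquad y=u-x_k ,
\end{equation}
and let $x(0)=e_1$. The entry $b_{J,k}$ is zero. All other entries are independent centered normal variables with a common variance. We fix this variance so small that \eqref{eq:hard} belongs to $\Sigma(n,1,1)$ with probability at least $1/2$.

For $J$ of level $k\in\{2,\dots,n\}$, put $c_J:=\col(b_{J,1},\dots,b_{J,k-1})$, and let $g_J$ list the entries $b_{J',k}$ over the descendants $J'$ of $J$. Each random entry occurs in exactly one of these vectors. We disclose all $c_J$ and keep all $g_J$ secret.

For an input $u$, let $\mathbf u_J$ list its mean values over the slots of the descendants of $J$. Across these slots $x_k$ increases by $g_J^\top\mathbf u_J$. On slots of level $k$ it is constant, and on slots of higher level its change is known. Hence \emph{an experiment reveals nothing beyond the numbers $g_J^\top\mathbf u_J$, one for each secret vector}.

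Now consider trajectories with $y=0$. Let $J$ have level $k\in\{2,\dots,n+1\}$, and let the first $k-1$ states have the value $\zeta$ when the slots of its descendants begin. Then $\mathbf u_J=E_J\zeta$, and these states end with the value $M_J\zeta$. The matrices $E_J$ and $M_J$ are polynomial in the vectors $c_{J'},g_{J'}$ of the descendants, and $M_J$ is invertible. If $k\leq n$ and we include the slot of $J$ itself, the first $k$ states are multiplied by
\begin{equation}\label{eq:Phi}
\Phi_J=\begin{bmatrix}I&c_J\\0&1\end{bmatrix}\begin{bmatrix}M_J&0\\g_J^\top E_J&1\end{bmatrix}.
\end{equation}
The input on the slot of $J$ is the last entry of the result.

Put $N_k:=(k-1)(k-2)/2$ and $\bar N:=N_{n+1}=n(n-1)/2$. Consider a procedure with $\bar N-1$ experiments, and count the returned input as input number $\bar N$. For each node $J$ of level at least $2$, it defines nested spaces
\[
\mU_J(0)\subset\dots\subset\mU_J(\bar N),\qquad\dim\mU_J(N)=N .
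\]
Here $\mU_J(N)$ is obtained by adjoining the vector $\mathbf u_J$ of the $N$-th input. If that vector already lies in $\mU_J(N-1)$, we adjoin instead the first unit vector that does not.

The first $N$ experiments reveal at most the projection of each $g_J$ onto $\mU_J(N)$. Together with the seed and the $c_J$, these projections determine the next input. Successive conditioning of Gaussian vectors therefore gives the following property.
\begin{itemize}
\item[(B)] For each $N<\bar N$, the joint law of all $c_J$, $g_J$ and $\mU_J(0),\dots,\mU_J(N+1)$ is unchanged if the component of every $g_J$ orthogonal to $\mU_J(N)$ is replaced by that of an independent copy.
\end{itemize}
The zero-output trajectories that have been tested at $J$ correspond to the space
\[
\mW_J(N):=\{\zeta\in\R^{k-1}:E_J\zeta\in\mU_J(N)\}.
\]

\begin{lemma}\label{lem:lower}
Let $\mU_J(N)$ be any random nested spaces of dimension $N$ with property {\rm(B)}. Almost surely, $\mW_J(N_k)=\{0\}$ for every node $J$ of level $k\in\{2,\dots,n+1\}$.
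\end{lemma}
\begin{proof}
For $k=2$ we have $N_2=0$, and $E_J$ is a column of ones. Assume the claim for level $k$, and let $P$ be a node of level $k+1$ with children $J_1,\dots,J_R$. We abbreviate the index $J_i$ to $i$. The dimension of $\mW_i(N)$ grows by at most one with each increment of $N$. Since $N_{k+1}=N_k+k-1$,
\begin{equation}\label{eq:proper}
\mW_i(N)\neq\R^{k-1}\qquad\text{for }N<N_{k+1}.
\end{equation}

\emph{General position.} Put $\Psi_i:=\Phi_{i-1}\cdots\Phi_1$, with $\Psi_1=I$, and $\psi_i:=\Psi_i^{-1}e_k$. By \eqref{eq:Phi}, $\psi_{i+1}$ is the image of $\col(-c_i,1)$ under an invertible matrix. This matrix and $\psi_1,\dots,\psi_i$ are independent of $c_i$. The vector $\col(-c_i,1)$ avoids any given proper subspace almost surely. Hence, almost surely, any $k$ of the vectors $\psi_1,\dots,\psi_R$ are linearly independent.

For a unit vector $\zeta\in\R^k$ put $z_i:=\Psi_i\zeta$. We call $i$ \emph{covered at $N$} for $\zeta$ if $z_i\in\mW_i(N)\times\R$. At $N=0$ this means that $\zeta$ is parallel to $\psi_i$, so at most one index is covered.

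\emph{Unrevealed directions.} Fix $N<N_{k+1}$. Condition on all $c_J$, on all spaces up to index $N+1$, on the secret vectors other than $g_1,\dots,g_R$, and on the projections of the $g_i$ onto $\mU_i(N)$. This fixes $E_i$, $M_i$ and $\mW_i(N+1)$. By (B), the vector $\omega:=(g_1,\dots,g_R)$ has a density on an affine space $\Omega$ with direction space $\prod_i\mU_i(N)^\perp$.

Suppose that $j$ is not covered at $N$, and let $z_j'$ consist of the first $k-1$ entries of $z_j$. Then there is $\dot g\perp\mU_j(N)$ with $\dot g^\top E_jz_j'=1$. By \eqref{eq:Phi}, varying $g_j$ in this direction has the derivative
\begin{equation}\label{eq:sens}
\dot z_i=0\quad(i\leq j),\qquad \dot z_i=\Psi_i\psi_j\quad(i>j),
\end{equation}
and the last entry of $\dot z_{j+1}$ is $1$.

We use the following fact twice. If $F(\omega,\zeta)$ is a polynomial map, then for almost every $\omega\in\Omega$ there is no unit vector $\zeta$ with
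\begin{equation}\label{eq:null}
F(\omega,\zeta)=0,\qquad\operatorname{rank}\partial_\omega F(\omega,\zeta)\geq k .
\end{equation}
Indeed, the unit sphere has dimension $k-1$. Near each pair satisfying \eqref{eq:null}, the zeros of $F$ therefore lie in a manifold of dimension $\dim\Omega-1$. Countably many such manifolds cover all these pairs, and their projections to $\Omega$ are null sets.

\emph{Few indices are covered.} Let $N+1<N_{k+1}$. We claim that almost surely, for every $\zeta$, at most $k^2$ indices are covered at $N+1$ but not at $N$. By \eqref{eq:proper}, we can choose nonzero linear functionals $\phi_i$ that vanish on $\mW_i(N+1)\times\R$. Suppose that $j_0<\dots<j_{k^2}$ are newly covered. Put $i_l:=j_{lk}$ and
\[
F:=\big(\phi_{i_1}(z_{i_1}),\dots,\phi_{i_k}(z_{i_k})\big),
\]
so that $F=0$. For each $l$, the vectors $\Psi_{i_l}\psi_j$ with $j\in\{j_{(l-1)k},\dots,j_{lk-1}\}$ span $\R^k$. Thus $\phi_{i_l}$ is nonzero on one of them. By \eqref{eq:sens}, the corresponding variation changes the $l$-th entry of $F$ and none of the earlier ones. Hence $\partial_\omega F$ has rank $k$, and \eqref{eq:null} holds. There are finitely many choices of indices, so the claim follows.

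\emph{Conclusion.} Take $N=N_{k+1}-1$. Almost surely, for every $\zeta$, at most $1+Nk^2$ indices are covered at $N$. The vector $E_P\zeta$ contains the last entries of $z_2,\dots,z_{R+1}$. By the triangular structure in \eqref{eq:sens}, its derivative with respect to $\omega$ has rank at least $R-1-Nk^2$.

Let $F$ be the projection of $E_P\zeta$ onto $\mU_P(N+1)^\perp$. Since $k\leq n$ and $N+1\leq n^2/2$,
\[
\operatorname{rank}\partial_\omega F\geq n^4-1-Nk^2-(N+1)\geq k .
\]
Hence, almost surely, $F\neq0$ for every unit vector $\zeta$. This says that $\mW_P(N_{k+1})=\{0\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Suppose that, for a sequence $\varepsilon\to0$, there are procedures with $\bar N-1$ experiments that succeed with probability at least $1/2$ on $\Sigma(n,1,1)$. Extend them arbitrarily to records outside this class, and run them on \eqref{eq:hard}.

With probability at least $1/4$, the system lies in the class and the procedure succeeds. The system then has the form \eqref{eq:G} with $\kappa=1$, so the returned input is uniformly within $e\varepsilon$ of the exact one. If $P$ is the root, it follows that
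\[
\operatorname{dist}\big(E_Pe_1,\mU_P(\bar N)\big)\leq e\,\varepsilon\,\ell^{-1/2}.
\]

The nested spaces range over a compact set, and the law of the coefficients is fixed. Along a subsequence, their joint laws therefore converge weakly. The replacement in (B) is a continuous map, so the limit law has property (B). The distance above is also continuous, so under the limit law it vanishes with probability at least $1/4$. On this event $e_1\in\mW_P(N_{n+1})$, which contradicts Lemma~\ref{lem:lower}.
\end{proof}

For fixed $m$, Theorems~\ref{th:upper} and~\ref{th:lower} determine the number of experiments needed at high accuracy up to a factor that tends to $8$ as $n\to\infty$.

\subsection{Relations with earlier results}
Before the final correction, our input has the form $\hat D^{-1}\mH^i\alpha$ on each segment. The idea of combining finitely many records with time-varying weights comes from \cite{LM,LMR}. There the weights obey a local condition such as \eqref{eq:jets}, and informativity means that the data determine the behavior. Here the data need not determine the behavior, informativity is produced by the procedure, and the maps $T_j$ take the place of \eqref{eq:jets}.

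The ensemble methods of \cite{VY,NM} concern discrete time and use, respectively, observability over a window of fixed length and state measurements. The system \eqref{eq:hard} shows what is lost when neither is available.

Output matching by repeated experiments is also the subject of iterative learning control \cite{AKM}. A continuous-time data-driven version for time-invariant systems is given in \cite{CR}. The classical guarantees are asymptotic, with a number of trials that grows as $\varepsilon\to0$. We know of no earlier bound for the class \eqref{eq:sys} that is independent of $\varepsilon$, and of no earlier lower bound that is superlinear in $n$.

In numerical linear algebra, $\mK$ is called semiseparable. Black-box methods for such operators \cite{LLY,LeM} use products with the adjoint, which an experiment does not provide. Without the adjoint, neither low-rank recovery \cite{BHOT} nor the solution of general linear equations \cite{DEM} is possible with a dimension-independent number of products. Proposition~\ref{prop:state}, part 2), is an instance of the first obstruction. Theorem~\ref{th:upper} shows that causality and a finite state dimension remove the second.

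Three of our tools come from that literature. The first step of each stage in Proposition~\ref{prop:data} is the randomized range finder of \cite{HMT}. Probing separated blocks simultaneously is familiar from \cite{LLY}. Gaussian conditioning as in (B) is standard in query lower bounds, see, e.g., \cite{SER}.

\section{The nonlinear output matching problem}\label{sec:nl}
The linearization of a nonlinear plant along a trajectory is time-varying, and it may lose controllability or observability. Theorem~\ref{th:upper} is unaffected by this. It allows us to run Newton's method, which is known in learning control with model-based or approximate Jacobians \cite{Avr,LOH}, from input-output records alone.

Consider the unknown system
\begin{equation}\label{eq:nl}
\dot x=f(t,x,u),\qquad y=g(t,x,u),\qquad x(0)=x_0,
\end{equation}
with the dimensions of \eqref{eq:sys}. Assume that $f$ and $g$ are measurable in $t$, bounded at $(x,u)=0$, and differentiable in $(x,u)$. Assume also that their Jacobians are bounded by $\Lambda$ and $\Lambda$-Lipschitz in $(x,u)$, and that $|(\partial_ug)^{-1}|\leq\Lambda$ everywhere. Let $\mP(u)$ denote the response to $u$.

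\begin{theorem}\label{th:nl}
Let $\bar y$ be bounded, $\varepsilon\in(0,1/2)$ and $\beta\in(0,1)$. There is a procedure that succeeds with probability at least $1-\beta$ on every system \eqref{eq:nl} satisfying these assumptions, and performs at most
\[
\big(m+4(n+2)^2\big)\Big(\log_2\log_2\frac1\varepsilon+c_\Lambda\|\bar y-\mP(0)\|_\infty+2\Big)
\]
noise-free experiments. The constant $c_\Lambda$ depends only on $\Lambda$.
\end{theorem}
\begin{proof}
The linearization along the response to $u$ belongs to $\Sigma(n,m,\Lambda)$. Let $G_u$ be its zero-state input-output operator. By Taylor's formula, Gronwall's inequality and \eqref{eq:G}, there is $c=c(\Lambda)\geq1$ such that $G_u^{-1}$ has norm at most $c$ on $L^\infty$ and
\[
\|\mP(u+v)-\mP(u)-G_uv\|_\infty\leq c\|v\|_\infty^2 .
\]
Once $\mP(u)$ has been recorded, the quotient $(\mP(u+sv)-\mP(u))/s$ with small $s$ gives $G_uv$ within any tolerance. Thus (A) holds for $G_u$.

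Start from $u=0$. In each step, record $r=\bar y-\mP(u)$, put $\varrho:=\|r\|_\infty$, and stop if $\varrho\leq\varepsilon$. Otherwise use Theorem~\ref{th:upper} to find $v$ with
\[
\|G_uv-r\|_\infty\leq\eta\varrho,\qquad\eta:=\min\{1/4,\varrho\}.
\]
The step takes at most $m+4(n+2)^2$ experiments, including the one for $r$, and $\|v\|_\infty\leq2c\varrho$. Put $b:=16c^3$ and $\tau:=\min\{1,1/(b\varrho)\}$, and replace $u$ by $u+\tau v$. The new residual satisfies
\[
\varrho_+\leq(1-\tau)\varrho+\tau\eta\varrho+b\tau^2\varrho^2/4 .
\]
If $b\varrho>1$, this gives $\varrho_+\leq\varrho-1/(2b)$. If $b\varrho\leq1$, it gives $b\varrho_+/2\leq(b\varrho/2)^2$. Hence $\varrho\leq\varepsilon$ after at most
\[
k:=\big\lceil2b\|\bar y-\mP(0)\|_\infty\big\rceil+\big\lceil\log_2\log_2(1/\varepsilon)\big\rceil
\]
steps. The number $k$ is known after the first experiment. Perform at most $k$ steps, each with failure probability $\beta/k$, and take $c_\Lambda=2b$.
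\end{proof}

\section{Conclusions}\label{sec:concl}
For square linear time-varying systems with bounded coefficients and boundedly invertible feedthrough, output matching from exact input-output records takes a number of experiments that does not depend on the accuracy. For fixed $m$, the worst case at high accuracy is of order $n^2$, while a number linear in $n$ suffices when the state is measured. The same procedure gives doubly exponential accuracy for the nonlinear systems of Section~\ref{sec:nl}.

We have not determined the leading constant in the quadratic law, nor whether $\varepsilon=0$ can be attained with finitely many experiments. We also leave open the optimality of Theorem~\ref{th:nl} and the effect of noise when the inputs are bounded.

\begin{thebibliography}{99}
\bibitem{WRM} J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, ``A note on persistency of excitation,'' \emph{Syst. Control Lett.}, vol. 54, pp. 325--329, 2005.
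\bibitem{MR} I. Markovsky and P. Rapisarda, ``Data-driven simulation and control,'' \emph{Int. J. Control}, vol. 81, pp. 1946--1959, 2008.
\bibitem{LM} V. G. Lopez and M. A. M\"uller, ``On a continuous-time version of Willems' lemma,'' in \emph{Proc. IEEE CDC}, 2022, pp. 2759--2764.
\bibitem{LMR} V. G. Lopez, M. A. M\"uller, and P. Rapisarda, ``An input-output continuous-time version of Willems' lemma,'' \emph{IEEE Control Syst. Lett.}, vol. 8, pp. 916--921, 2024.
\bibitem{SFRW} P. Schmitz, T. Faulwasser, P. Rapisarda, and K. Worthmann, ``A continuous-time fundamental lemma and its application in data-driven optimal control,'' \emph{Syst. Control Lett.}, vol. 194, 105950, 2024.
\bibitem{XNYX} J. Xie, Y.-H. Ni, Y. Yang, and B. Xu, ``Data-enabled policy and value iteration for continuous-time linear quadratic output feedback control,'' arXiv:2603.14386, 2026.
\bibitem{EZW} F. A. Engeln, M. Zag\'orowska, and J.-W. van Wingerden, ``Data-driven representation of continuous-time linear time-invariant behaviors via Hankel integral operators,'' arXiv:2611.09530, 2026.
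\bibitem{VY} M. Verhaegen and X. Yu, ``A class of subspace model identification algorithms to identify periodically and arbitrarily time-varying systems,'' \emph{Automatica}, vol. 31, 1995.
\bibitem{NM} B. Nortmann and T. Mylvaganam, ``Direct data-driven control of linear time-varying systems,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.
\bibitem{HR} C. R. Hobby and J. R. Rice, ``A moment problem in $L_1$ approximation,'' \emph{Proc. Amer. Math. Soc.}, vol. 16, pp. 665--670, 1965.
\bibitem{AKM} S. Arimoto, S. Kawamura, and F. Miyazaki, ``Bettering operation of robots by learning,'' \emph{J. Robotic Syst.}, vol. 1, pp. 123--140, 1984.
\bibitem{CR} B. Chu and P. Rapisarda, ``Data-driven iterative learning control for continuous-time systems,'' in \emph{Proc. IEEE CDC}, 2023, pp. 4626--4631.
\bibitem{LLY} L. Lin, J. Lu, and L. Ying, ``Fast construction of hierarchical matrix representation from matrix-vector multiplication,'' \emph{J. Comput. Phys.}, vol. 230, 2011.
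\bibitem{LeM} J. Levitt and P.-G. Martinsson, ``Linear-complexity black-box randomized compression of rank-structured matrices,'' \emph{SIAM J. Sci. Comput.}, vol. 46, 2024.
\bibitem{BHOT} N. Boull\'e, D. Halikias, S. E. Otto, and A. Townsend, ``Operator learning without the adjoint,'' arXiv:2401.17739, 2024.
\bibitem{DEM} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer, ``The matrix-vector complexity of $Ax=b$,'' arXiv:2602.04842, 2026.
\bibitem{HMT} N. Halko, P.-G. Martinsson, and J. A. Tropp, ``Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions,'' \emph{SIAM Rev.}, vol. 53, pp. 217--288, 2011.
\bibitem{SER} M. Simchowitz, A. El Alaoui, and B. Recht, ``Tight query complexity lower bounds for PCA via finite sample deformed Wigner law,'' in \emph{Proc. ACM STOC}, 2018.
\bibitem{Avr} K. E. Avrachenkov, ``Iterative learning control based on quasi-Newton methods,'' in \emph{Proc. IEEE CDC}, 1998.
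\bibitem{LOH} T. Lin, D. H. Owens, and J. H\"at\"onen, ``Newton method based iterative learning control for discrete non-linear systems,'' \emph{Int. J. Control}, vol. 79, 2006.
\end{thebibliography}

\end{document}
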